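# Seasonal Aliasing and Nonlinear Canonical Analysis of Scalar Diffusions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Nonlinear canonical analysis at one lag identifies a scalar diffusion whose coefficients are known to be constant in time. We ask whether it still does so when the drift and the volatility may vary arbitrarily between two observation dates. If both boundaries of the diffusion are natural in Feller's sense, it does: every smooth time dependent diffusion with the same transition differs from it only by a deterministic change of clock and scale. No growth condition is needed. If neither boundary is natural, identification always fails, and we construct an infinite dimensional family of inequivalent diffusions with exactly the same transition. As an application, a scalar diffusion with a gaussian autoregressive transition between two dates is a transformed gaussian process between these dates.

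Keywords : Nonlinear Canonical Analysis, Diffusion Equations, Identification, Seasonality, Gaussian Processes.

Classification JEL : C14, C22.

**Résumé**

Une diffusion scalaire homogène dont les deux frontières sont naturelles est déterminée par une seule transition parmi toutes les diffusions à coefficients réguliers dépendant du temps, à un changement d'horloge et d'échelle près. Si aucune frontière n'est naturelle, elle ne l'est jamais.

Mots clés : Analyse Canonique non Linéaire, Diffusion, Identification, Saisonnalité.

## 1 Introduction

The recovery of a time homogeneous diffusion from its conditional expectation operator at a fixed lag goes back to [15, Hansen-Scheinkman (1995)] and [16, Hansen-Scheinkman-Touzi (1998)]. Its statistical theory has been developed for reflected processes (see [13, Gobet-Hoffmann-Reiss (2004)], [21, Nickl (2024)]). In [9, Darolles-Florens-Gouriéroux (1998)], the canonical decomposition of two consecutive observations also serves as a diagnostic. The series is declared compatible with a diffusion if its current and lagged canonical variates coincide and oscillate in the right way, and with a gaussian process if they are Hermite polynomials with geometric canonical correlations (see also [1, Aït-Sahalia (2002)]).

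In this paper, we ask what is learned about the continuous time process when every such diagnostic is passed. Time homogeneity is doubtful for financial data, which have strong intraday patterns (see [3, Andersen-Bollerslev (1997)]), and a periodic diffusion observed once per period is a homogeneous Markov chain. Can such a diffusion reproduce exactly the transition of a homogeneous one? Apart from changes of clock and scale, we show that it never can if both boundaries are natural, and that it always can if neither is. The case of exactly one natural boundary is left open.

The closest work belongs to the theory of inverse problems. [5, Caro-Ruiz (2023)] recover a rapidly decaying time dependent Schrödinger potential, in dimension at least two, from the map between initial and final states, and [2, Alberola-Aroua-Caro (2026)] take up the corresponding question for the heat operator. [12, Feizmohammadi (2022)] recovers time dependent principal coefficients in dimension at least two, from boundary measurements at all dates. [14, Grinevich (1997)] uses nodal lines in the scattering theory of the one dimensional heat operator with a decaying potential. In our problem the principal coefficient is unknown, nothing is observed at intermediate dates, and the competing model is subject to no tail condition. To our knowledge, neither of our two theorems was known, even for brownian motion, free or reflected.

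In section 2, we introduce the models. The two theorems are stated in section 3, with a criterion based on the canonical correlations. Section 4 applies them to gaussian processes, mean reverting processes and local volatility models. The main proofs are gathered in the appendices.

## 2 Seasonal Diffusions

In this section, we describe the two competing models and the transformations that no discrete sample can detect. Next, we recall the classification of boundaries. Smooth means $C^\infty$.

### 2.1 The two models

The state space is an interval $I$ with endpoints $-\infty\le l<r\le+\infty$. The homogeneous model is:

$$dX_t=\mu(X_t)\,dt+\sigma(X_t)\,dW_t. \tag{2.1}$$

**Assumption A.1 :** *The functions $\mu$ and $\sigma>0$ are smooth on $I$. An endpoint that belongs to $I$ is instantaneously reflecting. An endpoint that does not belong to $I$ is never reached.*

We write $T_tf(x)=E[f(X_t)\mid X_0=x]$. With the scale density $s=\exp(-\int 2\mu/\sigma^2)$ and the speed density $m=2/(\sigma^2s)$, the generator is:

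$$\mathcal Af=\tfrac12\sigma^2f''+\mu f'=\frac1m\Big(\frac{f'}{s}\Big)'.$$

The sampling interval is one. The seasonal model, which can be repeated periodically, is:

$$d\tilde X_t=\tilde\mu(t,\tilde X_t)\,dt+\tilde\sigma(t,\tilde X_t)\,dW_t,\qquad 0\le t\le1. \tag{2.2}$$

**Assumption A.2 :** *The functions $\tilde\mu$ and $\tilde\sigma>0$ are smooth on $[0,1]\times I$. From every initial date and state, the endpoints behave as in assumption A.1.*

We write $Q_{t,t'}f(x)=E[f(\tilde X_{t'})\mid\tilde X_t=x]$. The two models are observationally equivalent when $Q_{0,1}=T_1$. In the stationary case, this means that two consecutive observations have the same margins and the same canonical decomposition in both models.

### 2.2 Changes of clock and scale

A *clock* is an increasing smooth diffeomorphism $\tau$ of $[0,1]$. A *change of scale* is a family $(H_t)$ of increasing diffeomorphisms of $I$, smooth in $(t,x)$, with $H_0=H_1=Id$.

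**Definition 2.1 :** *Two diffusions $\tilde X$ and $X'$ are equivalent if $(H_t(\tilde X_t))$ and $(X'_{\tau(t)})$ have the same transition probabilities, for some clock and some change of scale. Model (2.1) is identified if every model (2.2) satisfying A.2 and $Q_{0,1}=T_1$ is equivalent to it.*

These transformations do not alter the sample, so that no stronger form of identification is possible. They only relabel dates and states, and preserve the copulas of the process.

### 2.3 Boundaries

For $a,x\in I$, let:

$$\kappa(a,x)=\int_a^xs(y)\int_a^ym(y')\,dy'\,dy\ \ge0.$$

This is the mean time needed to go from $a$ to $x$ when the process is reflected at $a$. An endpoint $e$ is *natural* if $\kappa(a,x)\to\infty$ both when $x\to e$ with $a$ fixed, and when $a\to e$ with $x$ fixed. Under A.1, any other endpoint is reflecting or is an *entrance* boundary, and $\kappa(a,x)$ remains bounded as $a$ tends to it. We fix an interior point $o$ of $I$.

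## 3 Identification

### 3.1 Natural boundaries

**Theorem 3.1 :** *Under assumption A.1, if both boundaries are natural, model (2.1) is identified. More precisely, under A.2, $Q_{0,1}=T_1$ if and only if there exist a clock $\tau$ and a change of scale $H$ such that:*

$$\tilde\sigma^2(\partial_xH)^2=\tau'(t)\,\sigma^2(H),\qquad \partial_tH+\tilde\mu\,\partial_xH+\tfrac12\tilde\sigma^2\partial_x^2H=\tau'(t)\,\mu(H). \tag{3.1}$$

**Proof.** See Appendices A and B. ■

Neither stationarity nor a discrete spectrum is required. The proof starts from the oscillation property behind the diagnostic of [9]. A conditional expectation along a scalar diffusion cannot create sign changes. Hence, if $f$ and $T_1f$ have equally many, none is lost at an intermediate date in *any* model with transition $T_1$.

Natural boundaries provide enough functions of this kind to show that a certain Wronskian, which is an entire function of the spectral parameter, never vanishes. It is therefore an exponential, and its exponent is the clock. This use of Hadamard's theorem is modelled on [8, Cramér (1936)] and [17, Kahane-Żelazko (1968)].

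### 3.2 Reflecting or entrance boundaries

If neither boundary is natural, $m$ is integrable. We normalize $s$ so that $m$ is the stationary density, and denote by $M$ its cumulative distribution function. Let us fix a window $0<t_1<t_2<1$. To a function $w(t,x)$ we associate:

$$\Omega(t,x)=1+\int_x^rm(y)w(t,y)\,dy,\qquad \|w\|=\sup_{t,x}\bigg(|\Omega-1|+\frac{|w|}{1+\int_{\min(x,o)}^os}\bigg).$$

Let $\mathcal W$ be the vector space of smooth real functions $w$ on $[0,1]\times I$ which vanish for $t\notin(t_1,t_2)$, have a finite norm and a smooth $\Omega$, and satisfy $\partial_t\Omega=\partial_xw/s$. They are solutions of $\partial_tw+\mathcal Aw=0$ with no flux at $r$.

**Theorem 3.2 :** *Under assumption A.1, if neither boundary is natural, model (2.1) is not identified. More precisely, for every window, $\mathcal W$ is infinite dimensional. For all $w\in\mathcal W$ with $\|w\|$ small enough, the models:*

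$$\tilde\sigma=\sigma,\qquad\tilde\mu=\mu+\sigma^2\,\partial_x\ln\Big(1+\frac{Mw}{\Omega}\Big) \tag{3.2}$$

*i) satisfy assumption A.2;*

*ii) satisfy $Q_{t,t'}=T_{t'-t}$ whenever $t\le t_1$ and $t'\ge t_2$;*

*iii) are pairwise inequivalent, $w=0$ being model (2.1).*

**Proof.** See Appendix C. ■

Formula (3.2) is a binary Darboux transformation (see [20, Matveev-Salle (1991)]). We apply it to a solution with compact support in time, of the kind used in control theory (see [11, Fattorini-Russell (1971)]).

**Remark 3.1 :** *The window can be arbitrarily short. Thus no fixed sampling frequency restores identification, and neither does knowledge of the volatility function.*

### 3.3 A criterion based on the canonical correlations

**Corollary 3.1 :** *Under assumption A.1, let $X$ be stationary and $T_1$ be compact, with canonical correlations $\lambda_1>\lambda_2>\dots$*

*i) If $\sum_i1/|\ln\lambda_i|<\infty$, the model is not identified.*

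*ii) If $\sum_i1/|\ln\lambda_i|=\infty$, at least one boundary is natural. If moreover the model is invariant under $x\mapsto-x$, it is identified.*

**Proof.** The series converges if and only if $(1-\mathcal A)^{-1}$ has a finite trace. This trace is the increasing limit of the traces obtained by killing the process at points that tend to the inaccessible endpoints. It is infinite if a boundary is natural, by lemma A.1, and finite otherwise, by (C.1). Criteria of this type are classical (see e.g. [6, Cheng-Mao (2015)]). We conclude by theorems 3.1 and 3.2. ■

**Remark 3.2 :** *The asymptotic theory of [9] assumes a joint density that is continuous and bounded below on a compact square. The probability of reaching a fixed interior interval in one period is then bounded below, whereas it tends to zero near a natural boundary. Hence no model (2.1) satisfying A.1 and these conditions is identified.*

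## 4 Applications

### 4.1 Gaussian processes

The gaussianity diagnostic of [9] is a necessary condition. For scalar diffusions, it becomes a characterization, and one lag is enough.

**Corollary 4.1 :** *Let $\tilde X$ satisfy A.2 on $\mathbf R$. Assume that $\tilde X_0$ and $\tilde X_1$ are standard normal, that both sets of canonical variates are the normalized Hermite polynomials, and that $\lambda_i=\rho^i$, $0<\rho<1$. Then, for some clock and change of scale, $(H_t(\tilde X_t),\,0\le t\le1)$ is a centered gaussian process with covariance $\rho^{|\tau(t)-\tau(t')|}$. If every $\tilde X_t$ is standard normal, $\tilde X$ itself is gaussian.*

**Proof.** By Mehler's formula, $Q_{0,1}$ is the transition of an Ornstein-Uhlenbeck process, whose boundaries are natural. We apply theorem 3.1. An increasing diffeomorphism that preserves the normal law is the identity. ■

### 4.2 Mean reversion and reflecting barriers

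Let us consider, for $q\ge0$:

$$dX_t=-X_t(1+X_t^2)^{(q-1)/2}dt+dW_t.$$

Here $s(x)\int_x^\infty m$ is of order $x^{-q}$ at $+\infty$, and the model is symmetric. Therefore it is identified if and only if $q\le1$. The Ornstein-Uhlenbeck process lies exactly at the threshold.

For the reflected brownian motion on $[0,1]$, we can take:

$$w(t,x)=\varepsilon\sum_{n\ge0}\frac{(-2)^ng^{(n)}(t)}{(2n)!}(1-x)^{2n},$$

where $g(t)=\exp[-(t-t_1)^{-2}-(t_2-t)^{-2}]$ in the window and $g=0$ outside. The series converges with all its derivatives, since $g$ is of Gevrey order $3/2$. For small $\varepsilon\ne0$, the drift $\partial_x\ln[1+xw/(1+\int_x^1w)]$ cannot be removed by a change of clock and scale. Yet every test based on the integer dates has power equal to its size against it.

### 4.3 Local volatility

**Corollary 4.2 :** *Let $dS_t=v(t,S_t)S_t\,dW_t$ satisfy A.2 on $(0,\infty)$. If the call prices of maturity one equal the Black-Scholes prices with volatility $v_0$, for all strikes and all initial prices, then $v$ depends on $t$ only.*

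**Proof.** The prices determine $Q_{0,1}$, and the geometric brownian motion has natural boundaries. By theorem 3.1, $H_t(S_t)$ is a martingale with terminal value $S_1$. So is the positive local martingale $S_t$, since $ES_1=S_0$. Hence $H_t=Id$, and (3.1) gives $v^2=\tau'v_0^2$. ■

## 5 Concluding Remarks

With two natural boundaries, time homogeneity need not be assumed: up to a change of clock and scale, it is a property of the transition at one lag. With reflecting or entrance boundaries, it is an identifying assumption which the sample cannot confirm.

Three questions are not settled here. The first is the case of exactly one natural boundary, which includes the square root process. The second is the comparison of two seasonal models, neither of which is equivalent to a homogeneous one. The third is quantitative, since theorem 3.1 gives no rate at which seasonal alternatives can be detected.

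## References

[1] Aït-Sahalia, Y. (2002), *Telling from Discrete Data Whether the Underlying Continuous-Time Model Is a Diffusion*, Journal of Finance, **57**, 2075-2112.

[2] Alberola, E., Aroua, N., and P. Caro (2026), *The Initial-to-Final Inverse Problem for the Heat Operator*, arXiv:2608.17645.

[3] Andersen, T., and T. Bollerslev (1997), *Intraday Periodicity and Volatility Persistence in Financial Markets*, Journal of Empirical Finance, **4**, 115-158.

[4] Angenent, S. (1988), *The Zero Set of a Solution of a Parabolic Equation*, J. Reine Angew. Math., **390**, 79-96.

[5] Caro, P., and A. Ruiz (2023), *An Inverse Problem for Data-Driven Prediction in Quantum Mechanics*, arXiv:2302.10553.

[6] Cheng, L.-J., and Y.-H. Mao (2015), *Eigentime Identity for One-Dimensional Diffusion Processes*, Journal of Applied Probability, **52**, 224-237.

[7] Coddington, E., and N. Levinson (1955), *Theory of Ordinary Differential Equations*, McGraw-Hill.

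[8] Cramér, H. (1936), *Über eine Eigenschaft der normalen Verteilungsfunktion*, Math. Z., **41**, 405-414.

[9] Darolles, S., Florens, J.P., and C. Gouriéroux (1998), *Kernel Based Nonlinear Canonical Analysis*, Discussion Paper.

[10] Escauriaza, L., Fernández, F., and S. Vessella (2006), *Doubling Properties of Caloric Functions*, Applicable Analysis, **85**, 205-223.

[11] Fattorini, H., and D. Russell (1971), *Exact Controllability Theorems for Linear Parabolic Equations in One Space Dimension*, Arch. Rational Mech. Anal., **43**, 272-292.

[12] Feizmohammadi, A. (2022), *An Inverse Boundary Value Problem for Isotropic Nonautonomous Heat Flows*, arXiv:2203.13742.

[13] Gobet, E., Hoffmann, M., and M. Reiss (2004), *Nonparametric Estimation of Scalar Diffusions Based on Low Frequency Data*, Annals of Statistics, **32**, 2223-2253.

[14] Grinevich, P. (1997), *Nonsingularity of the Direct Scattering Transform for the KP II Equation with a Real Exponentially Decaying-at-Infinity Potential*, Lett. Math. Phys., **40**, 59-73.

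[15] Hansen, L., and J. Scheinkman (1995), *Back to the Future: Generating Moment Implications for Continuous-Time Markov Processes*, Econometrica, **63**, 767-804.

[16] Hansen, L., Scheinkman, J., and N. Touzi (1998), *Spectral Methods for Identifying Scalar Diffusions*, Journal of Econometrics, **86**, 1-32.

[17] Kahane, J.-P., and W. Żelazko (1968), *A Characterization of Maximal Ideals in Commutative Banach Algebras*, Studia Math., **29**, 339-343.

[18] Kotani, S. (2006), *On a Condition that One-Dimensional Diffusion Processes Are Martingales*, Séminaire de Probabilités XXXIX, 149-156.

[19] Levin, B. (1964), *Distribution of Zeros of Entire Functions*, Amer. Math. Soc.

[20] Matveev, V., and M. Salle (1991), *Darboux Transformations and Solitons*, Springer.

[21] Nickl, R. (2024), *Consistent Inference for Diffusions from Low Frequency Measurements*, Annals of Statistics, **52**, 519-549.

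[22] Watson, G. (1944), *A Treatise on the Theory of Bessel Functions*, Cambridge University Press.

## A The Homogeneous Equation

The letters $C$ and $\delta$ denote positive constants that may change from line to line. The number of sign changes of $f$ on $I$ is denoted by $Z(f)$.

### A.1 Fundamental solutions

For $a\in I$ and $z\in\mathbf C$, let $c_a(\cdot,z)$ be the solution of $\mathcal Af=zf$ with $f(a)=1$, $f'(a)=0$. Then:

$$c_a(x,z)=\sum_{n\ge0}z^nc_{a,n}(x)=\prod_{k\ge1}\Big(1+\frac z{\nu_k(a,x)}\Big). \tag{A.1}$$

Here $c_{a,0}=1$ and $c_{a,n}(x)=\int_a^xs(y)\int_a^ymc_{a,n-1}\,dy\ge0$, so that $c_{a,1}=\kappa(a,\cdot)$. The $\nu_k(a,x)>0$ are the eigenvalues of $-\mathcal A$ between $a$ and $x$, with a Neumann condition at $a$ and a Dirichlet condition at $x$. They decrease when $x$ moves away from $a$. The product, which is empty for $x=a$, is the Hadamard factorization of a function of order $1/2$. We put:

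$$\Lambda_z(a,x)=\sum_k\frac1{z+\nu_k(a,x)},\qquad\Lambda=\Lambda_1.$$

By the min-max principle, $\Lambda$ lies between the corresponding sums for two Dirichlet and for two Neumann conditions, and these differ by at most 2. The Dirichlet sum increases with the interval, and the Neumann sum is subadditive over adjacent intervals. Hence:

$$|\Lambda(a,x)-\Lambda(x,a)|\le2,\qquad\Lambda(a,y)\le\Lambda(a,x)+\Lambda(y,x)+4. \tag{A.2}$$

Since $1+u\ge2^u$ on $[0,1]$, the product also gives:

$$c_a(x,2K)\ge2^{\Lambda(a,x)}c_a(x,K),\qquad K\ge1. \tag{A.3}$$

**Lemma A.1 :** *If $e$ is a natural boundary, $mc_{a,1}$ is not integrable at $e$. As $x\to e$, $\Lambda(a,x)\to\infty$ and $c_{a,n}(x)/c_{a,n-1}(x)\to\infty$ for every $n\ge1$.*

**Proof.** Take $e=r$ and $a'>a$. For $y>a'$, we have $c_{a,1}(y)\ge\delta\int_{a'}^ys$. Hence $\int_{a'}^xmc_{a,1}\ge\delta\kappa(x,a')\to\infty$.

The claim on the ratios holds for $n=1$ by definition. If it holds up to $n-1$, then $c_{a,n-1}\to\infty$ and $\int_a^xmc_{a,n-1}\to\infty$, so that:

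$$\frac{c_{a,n}'(x)}{c_{a,n-1}'(x)}=\frac{\int_a^xmc_{a,n-1}}{\int_a^xmc_{a,n-2}}\to\infty.$$

L'Hôpital's rule gives the claim for $n$. Finally, $\Lambda(a,x)=\sum_nnc_{a,n}(x)/\sum_nc_{a,n}(x)\to\infty$. ■

In the rest of appendix A, and in appendix B, both boundaries are natural. We write $c=c_o$, and denote by $d(\cdot,z)$ the solution with $d(o)=0$, $d'(o)=1$.

For $|z|\le K$, the power series give $|c(x,z)|\le c(x,K)$ and $|d(x,z)|\le|d(x,K)|$. Moreover, $d(x,K)/c(x,K)=s(o)^{-1}\int_o^xs/c(\cdot,K)^2$. This is bounded uniformly in $x$ and $K\ge1$, because $|c'(\cdot,1)|\ge\delta s$ outside a neighborhood of $o$. Thus:

$$|c(x,z)|+|d(x,z)|\le Cc(x,K),\qquad|z|\le K,\ K\ge1. \tag{A.4}$$

A function, or a family of functions, is called *dominated* if it is bounded in modulus by $Cc(\cdot,K)$ for some $C$ and $K\ge1$. The next lemma is a variant of the martingale criterion of [18, Kotani (2006)].

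**Lemma A.2 :** *If $u$ is a smooth solution of $\partial_tu=\mathcal Au$ on $[0,1]\times I$, and the family $u(t,\cdot)$ is dominated, then $T_1u(0,\cdot)=u(1,\cdot)$. In particular, $\mathcal Af=zf$ implies $T_1f=e^zf$.*

**Proof.** The processes $e^{-Kt}c(X_t,K)$ are positive local martingales, hence supermartingales. We stop the local martingale $u(1-t,X_t)$ at the exit time from a compact interval $[l',r']$. The paths that exit before date one contribute at most $C\max_{y=l',r'}c(y,K)/c(y,2K)$ to its expectation. This tends to zero as the interval grows to $I$, by (A.3) and lemma A.1. Dominated convergence applies to the other paths. ■

### A.2 Solutions that lose no sign change

For a polynomial $p$, let:

$$u_p(t,x)=\sum_kc_{a,k}(x)\,p^{(k)}(t).$$

This function satisfies the conditions of lemma A.2, and $u_p(t,a)=p(t)$.

**Lemma A.3 :** *If the real polynomial $p$ has only real roots, none of them in $[0,1]$, then $Z(u_p(0,\cdot))=Z(u_p(1,\cdot))<\infty$.*

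**Proof.** Let $q$ be a polynomial with real roots, and $\epsilon>0$. The roots of $q+\epsilon q'$ are those of $q$, with multiplicities reduced by one, and the solutions of $q'/q=-1/\epsilon$. Since $q'/q$ decreases between its poles, the latter are real and simple, and they move to the left when $\epsilon$ increases.

Let $n$ be the degree of $p$. By (A.1), $u_p(\cdot,x)=\prod_k(1+\nu_k(a,x)^{-1}\partial_t)\,p$. Hence, up to a constant factor:

$$u_p(t,x)=\prod_{j=1}^n\big(t-\theta_j(x)\big),$$

with continuous real roots $\theta_1(x)\le\dots\le\theta_n(x)$. For $x\neq a$ the roots are simple, as we see by applying $n$ of the commuting factors last. They are nonincreasing as $x$ moves away from $a$, since every $\nu_k^{-1}$ increases.

At either boundary, lemma A.1 gives $u_p(t,x)/c_{a,n}(x)\to p^{(n)}\ne0$, locally uniformly in $t$. Therefore every $\theta_j(x)$ tends to $-\infty$.

If $p(t)\neq0$, the $j$-th factor thus changes sign once on each side of $a$ when $\theta_j(a)>t$, and never otherwise. Distinct factors have disjoint zero sets. Hence $Z(u_p(t,\cdot))$ is twice the number of roots of $p$ larger than $t$. ■

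### A.3 Approximation of the Weyl solutions

By lemma A.1, $c(\cdot,1)$ is not in $L^2(m)$ near either boundary, so that both are in the limit point case. By Weyl's theorem (see [7, Coddington-Levinson (1955), chapter 9]), $c_a(\cdot,z)/c_a(o,z)$ converges with its derivative as $a\to l$, locally uniformly in $\operatorname{Im}z>0$. We denote the limit by $f_l(\cdot,z)$, and define $f_r$ in the same way. The identity $\operatorname{Im}(c_a'\bar c_a)=s\operatorname{Im}z\int_a^xm|c_a|^2$ and Fatou's lemma give:

$$\operatorname{Im}(f_l'\bar f_l)>0>\operatorname{Im}(f_r'\bar f_r)\quad\text{on }I. \tag{A.5}$$

Let us fix $z=z_0+i\omega$ with $\omega>0$, and an integer $N\ge\omega$. We consider the real functions:

$$F_a(x)=\int_{-\omega}^\omega c_a(x,z_0+i\eta)\,(\omega^2-\eta^2)^N\,d\eta. \tag{A.6}$$

**Lemma A.4 :** *For every real $\theta$, there exist $a_n\to l$ and $k_n>0$ such that the sequence $k_nF_{a_n}$ is dominated and converges pointwise to $\operatorname{Im}(e^{i\theta}f_l(\cdot,z))$. The same holds at $r$.*

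**Proof.** *i) Change of contour.* We choose a real $\zeta_0\in(-|z|,z_0)$. By Cauchy's theorem, $F_a=2\operatorname{Im}J_a$, where:

$$J_a(x)=\int_{\zeta_0}^zc_a(x,\zeta)\,(\zeta-z)^N(\zeta-\bar z)^N\,d\zeta.$$

We put $b=z-\zeta_0$ and $\zeta=z-\rho b$, $0\le\rho\le1$. For $\nu>0$:

$$|z+\nu|^2-|\zeta_0+\nu|^2=|z|^2-\zeta_0^2+2\nu(z_0-\zeta_0)\ge\delta(1+\nu),$$

and $|z+\nu|$ is comparable to $1+\nu$. By convexity, $|\zeta+\nu|^2/|z+\nu|^2\le1-\delta\rho/(1+\nu)$. Taking the product over the eigenvalues, we get, uniformly in $a$ and $x$:

$$|c_a(x,\zeta)|\le|c_a(x,z)|e^{-\delta\rho\Lambda(a,x)},\qquad|J_a(x)|\le\frac{C|c_a(x,z)|}{(1+\Lambda(a,x))^{N+1}}. \tag{A.7}$$

*ii) Asymptotic expansion.* For small $\rho$, $c_a(x,\zeta)/c_a(x,z)=\exp(-\rho b\Lambda_z+O(\rho^2\Lambda))$. We have $|\Lambda_z|\le C\Lambda$, and $\operatorname{Re}(b\Lambda_z)\ge\delta\Lambda$ by (A.7). We substitute $\rho=y/\Lambda$ and apply dominated convergence, using (A.7). When $\Lambda(a,x)\to\infty$, this gives:

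$$J_a(x)=(-2i\omega)^NN!\,\frac{c_a(x,z)}{\Lambda_z(a,x)^{N+1}}\,(1+o(1)). \tag{A.8}$$

By (A.2) and lemma A.1, the expansion applies for fixed $x$ as $a\to l$. The difference $\Lambda_z(a,x)-\Lambda_z(a,o)$ is the logarithmic derivative in $z$ of $c_a(x,z)/c_a(o,z)$, and so it converges. Hence $J_a(x)/J_a(o)\to f_l(x,z)$.

*iii) Domination.* For $a$ near $l$, the solution $c_a(\cdot,z)/c_a(o,z)$ has bounded Cauchy data at $o$. With $K=1+|z|$, we deduce from (A.4), (A.7), (A.8) and (A.2), and then from (A.3):

$$|J_a(x)/J_a(o)|\le Cc(x,K)(1+\Lambda(o,x))^{N+1}\le Cc(x,2K).$$

*iv) Choice of the phase.* We have $\operatorname{Im}\Lambda_z<0$. Therefore, by (A.8), a continuous determination of $\arg J_a(o)$ differs by a bounded amount from $\sum_k\arg(z+\nu_k(a,o))\ge\delta\Lambda(a,o)$. It tends to infinity, and hence equals $\theta$ modulo $2\pi$ along a sequence $a_n\to l$. We take $k_n=1/(2|J_{a_n}(o)|)$. ■

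## B Proof of Theorem 3.1

By Itô's formula, (3.1) implies that the two models are equivalent, and thus that $Q_{0,1}=T_1$. Conversely, let us assume $Q_{0,1}=T_1$. We reverse time and put $R_t=Q_{1-t,1}$, so that $R_0=Id$ and $R_1=T_1$. For smooth $f$ with compact support, $U(t,x)=R_tf(x)$ solves:

$$U_t=\alpha U_{xx}+\beta U_x,\qquad\alpha=\tfrac12\tilde\sigma^2(1-t,x),\quad\beta=\tilde\mu(1-t,x). \tag{B.1}$$

### B.1 Extension to dominated functions

Let $g_+(x)=c(\max(x,o),K)$ and $g_-(x)=c(\min(x,o),K)$. These functions are monotone, and $g_\pm\le c(\cdot,K)\le g_++g_-$. By the comparison theorem, $R_t$ preserves monotonicity.

Let $I_0\subset I$ be compact, and $x'>\max I_0$. With a probability $\delta>0$, the process started from $x'$ at date zero stays above $I_0$ until date one. For $x\in I_0$, the Markov property and lemma A.2 give:

$$\delta R_tg_+(x)\le R_1g_+(x')\le e^Kc(x',K)\le e^{K(1+\kappa(o,x'))}.$$

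The same argument applies to $g_-$. Hence:

$$\sup_{[0,1]\times I_0}R_tc(\cdot,K)\le Ce^{CK},\qquad K\ge1. \tag{B.2}$$

By truncation and the local Schauder estimates, $R_tf$ is a smooth solution of (B.1) on $[0,1]\times I$ for every smooth dominated $f$. Likewise, if a dominated sequence converges pointwise, the associated solutions converge locally uniformly on $(0,1)\times I$, with their derivatives.

### B.2 Absence of multiple zeros

We use two published results on equation (B.1). A zero is *multiple* if $U=U_x=0$ there.

*i) Sturm's theorem* (see [4, Angenent (1988)]). Let $U\not\equiv0$ be a solution on a compact rectangle which, on each lateral side, is either identically zero or never zero. Then its number of sign changes is nonincreasing in $t$. After the initial date, its number of zeros is finite and nonincreasing, and it drops strictly across any date with a multiple zero.

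*ii) Unique continuation* (see [10, Escauriaza-Fernández-Vessella (2006)]). If $U(t_0,\cdot)$ vanishes on an open interval, with $t_0>0$, it vanishes on $I$.

The functional $Z$ is lower semicontinuous for pointwise convergence. By truncating the data and killing the process outside growing compact intervals, we deduce from *i)* that $Z(R_tf)$ is nonincreasing on $[0,1]$, for every smooth dominated real $f$. We call such a function *regular* if $R_tf$ has no multiple zero in $(0,1)\times I$.

**Lemma B.1 :** *Let $f$ be real, smooth and dominated, with $T_1f\not\equiv0$. Then $f$ is regular in each of the following cases:*

*a) $Z(f)=Z(T_1f)<\infty$;*

*b) $f$ is the pointwise limit of a dominated sequence of regular functions $f_n$.*

**Proof.** Suppose that $U=R_tf$ has a multiple zero $(t_0,x_0)$. Since $T_1f=Q_{0,1-t_0}U(t_0,\cdot)$, the function $U(t_0,\cdot)$ is not identically zero, and so it vanishes on no open interval. We can choose an arbitrarily large $[x_1,x_2]\ni x_0$ with $U(t_0,x_j)\ne0$.

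By Sturm's theorem, there are dates $t_-<t_0<t_+$, arbitrarily close to $t_0$, with the following properties. The function $U$ does not vanish on the lateral sides of $[t_-,t_+]\times[x_1,x_2]$. Its zeros in $[x_1,x_2]$ at the dates $t_\pm$ are simple, and their numbers satisfy $n_->n_+$.

In case *a)*, $Z(U(t,\cdot))=Z(f)$ for all $t$. If $[x_1,x_2]$ is large and $t_+$ is close to $t_0$, we have $n_+\ge Z(f)$. Then $n_->Z(f)$, which is impossible.

In case *b)*, for large $n$, $R_tf_n$ has the same numbers $n_\pm$ of zeros, and none on the lateral sides. Since all its zeros are simple, the implicit function theorem gives $n_-=n_+$, a contradiction. ■

**Lemma B.2 :** *Every nonzero real solution of $\mathcal Af=zf$, with $z$ real, is regular. For $\operatorname{Im}z>0$ and $\theta$ real, $\operatorname{Im}(e^{i\theta}f_l)$ and $\operatorname{Im}(e^{i\theta}f_r)$ are regular.*

**Proof.** Let $p(t)=e^{z_0t}\prod_k(1-t^2/j_k^2)$, where $z_0$ is real, $j_k>1$ and $j_k\ge\delta k$. The product may be empty. For large $n$, the polynomials:

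$$p_n(t)=(1+z_0t/n)^n\prod_{k\le n}(1-t^2/j_k^2)$$

satisfy the conditions of lemma A.3. Hence $u_{p_n}(0,\cdot)$ is regular, by lemmas A.2 and B.1 *a)*.

The Taylor coefficients of $p_n$ are bounded by those of $e^{|z_0|t}\prod_k(1+t^2/j_k^2)$, which has exponential type. Thus $|p_n^{(k)}(0)|\le CK^k$. The sequence $u_{p_n}(0,\cdot)$ is therefore dominated, and it converges to $f=\sum_kp^{(k)}(0)c_{a,k}$. Since $T_1f(a)=\lim p_n(1)=p(1)\ne0$, this function is regular by lemma B.1 *b)*.

The empty product shows that $c_a(\cdot,z_0)$ is regular. A nonzero real solution which is proportional to no $c_a(\cdot,z_0)$ has no critical point, say $f'>0$. Then $\partial_xR_tf$ is a nonnegative solution of a linear parabolic equation, and it is positive at $t=0$. It remains positive by the strong maximum principle. This proves the first claim.

Next, the function $\int_{-\omega}^\omega e^{(z_0+i\eta)t}(\omega^2-\eta^2)^Nd\eta$ is a positive multiple of a function $p$ of the above form. The $\omega j_k$ are the positive zeros of the Bessel function of order $N+\frac12$, which exceed both $N$ and $k\pi$ (see [22, Watson (1944), chapters 3 and 15]). The associated $f$ is proportional to $F_a$, which is therefore regular. We conclude by lemmas A.4 and B.1 *b)*, since $T_1\operatorname{Im}(e^{i\theta}f_l)=\operatorname{Im}(e^{i\theta+z}f_l)\not\equiv0$ by (A.5). The argument at $r$ is the same. ■

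### B.3 The Wronskian

Let $\Phi=R_tc(\cdot,z)$, $\Psi=R_td(\cdot,z)$, and:

$$D(t,x,z)=\Phi\Psi_x-\Psi\Phi_x.$$

We have $D(0,x,z)=s(x)/s(o)$ and $D(1,x,z)=e^{2z}s(x)/s(o)$. For $0<t<1$, $D$ is entire in $z$ and $|D|\le Ce^{C|z|}$. This follows from (A.4), (B.2) and the interior estimates, whose constants do not depend on $z$.

We claim that $D$ has no zero. For real $z$, a zero would provide a real combination of $c$ and $d$ that is not regular.

For $\operatorname{Im}z>0$, let $U^l=R_tf_l$ and $U^r=R_tf_r$. By lemma B.2, the complex numbers $U^l$ and $U^l_x$ are linearly independent over $\mathbf R$ at every point of $(0,1)\times I$, and likewise for $U^r$. By continuity from $t=0$, (A.5) gives:

$$\operatorname{Im}(U^l_x/U^l)>0>\operatorname{Im}(U^r_x/U^r).$$

The vectors $(U^l,U^l_x)$ and $(U^r,U^r_x)$ are then independent over $\mathbf C$. Both are combinations of $(\Phi,\Phi_x)$ and $(\Psi,\Psi_x)$, so that $D\ne0$. The case $\operatorname{Im}z<0$ follows by conjugation.

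By Hadamard's theorem:

$$D(t,x,z)=\exp\big(A(t,x)+B(t,x)z\big). \tag{B.3}$$

For real $z$, $D$ is positive by continuity. Taking $z=0$ and $z=1$, we see that $A$ and $B$ are real and smooth on $[0,1]\times I$. Moreover, $B(0,\cdot)=0$ and $B(1,\cdot)=2$.

### B.4 The clock

Let $U=R_tf$, with $\mathcal Af=zf$. Since $D\ne0$, all these functions satisfy a common ordinary differential equation in $x$:

$$U_{xx}=PU_x+VU,\qquad P=D_x/D=A_x+B_xz.$$

With $\xi=\alpha P+\beta$, equation (B.1) becomes $U_t=\alpha VU+\xi U_x$. By differentiating $D$ with respect to $t$, we get:

$$A_t+B_tz=2\alpha V+\xi_x+\xi P. \tag{B.4}$$

Hence $V$ is a polynomial in $z$ of degree at most two, whose quadratic coefficient is $-B_x^2/2$.

The function $y=\Phi/\sqrt D$ is positive for every $z>0$. It satisfies:

$$y_{xx}=\big(V+P^2/4-P_x/2\big)y=\big(-B_x^2z^2/4+O(z)\big)y,$$

locally uniformly in $x$ as $z\to+\infty$. If $B_x\neq0$ at some point, Sturm's comparison theorem forces $y$ to vanish for large $z$. Therefore $B_x=0$, and we write $B=2\gamma(t)$.

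Now $P$ and $\xi$ do not depend on $z$. Since $\Phi=1$ for $z=0$, $V$ vanishes at $z=0$, and (B.4) gives $\alpha V=\gamma'z$. Thus:

$$U_t=\gamma'(t)zU+\xi(t,x)U_x. \tag{B.5}$$

### B.5 The change of scale

By (B.5), $e^{-\gamma(t)z}U$ is constant along the solutions of $\dot x=-\xi(t,x)$. Let us check that these solutions exist on the whole of $[0,1]$.

Suppose that $x(t)\to r$ as $t\to t^*\in[0,1]$, and take $z=K=1$. For $o\le x\le x(t)$, monotonicity gives:

$$\Phi(t,x)\le R_tg_+(x)+R_tg_-(x)\le\Phi(t,x(t))+\Phi(t,o).$$

The right side is bounded in $t$. So $\Phi(t^*,\cdot)$ is bounded on $[o,r)$, and the nondecreasing function $R_{t^*}g_+$ is bounded on $I$. By the Markov property, so is $R_1g_+$. Then $e\,c(x,1)\le R_1g_+(x)+R_1g_-(o)$ is bounded on $[o,r)$, although $c(x,1)\ge\kappa(o,x)\to\infty$. The boundary $l$ is excluded in the same way.

Let $G(t,x)$ be the position at date zero of the solution through $(t,x)$. Then $G$ is smooth, each $G(t,\cdot)$ is an increasing diffeomorphism of $I$, and:

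$$R_tf(x)=e^{\gamma(t)z}f(G(t,x))\quad\text{whenever }\mathcal Af=zf. \tag{B.6}$$

We have $G(0,\cdot)=Id$. Taking $t=1$ and the strictly increasing function $f=d(\cdot,0)$, we also get $G(1,\cdot)=Id$.

Finally, we insert (B.6) in (B.1) with $z=1$, and replace $f$ by $\frac12\sigma^2f''+\mu f'$ in the term containing $\gamma'$. At a given point, $(f',f'')$ can take any value. Therefore:

$$\alpha G_x^2=\tfrac12\gamma'\sigma^2(G),\qquad\alpha G_{xx}+\beta G_x-G_t=\gamma'\mu(G).$$

In particular, $\gamma'>0$. These are the equations (3.1), with $\tau(t)=1-\gamma(1-t)$ and $H_t=G(1-t,\cdot)$. ■

## C Proof of Theorem 3.2

Since neither boundary is natural, $K_0=\int_Is\min(M,1-M)$ is finite.

### C.1 The space $\mathcal W$ is infinite dimensional

For $x<a$, let $\nu_k^0$ be the nonzero Neumann eigenvalues of $-\mathcal A$ on $[x,a]$. They correspond to the zeros of $\partial_xc_a(x,z)/z$. By factorizing this function and comparing the coefficients of $z$, we get:

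$$\int_x^amc_a(\cdot,z)=\big(M(a)-M(x)\big)\prod_k\Big(1+\frac z{\nu^0_k}\Big),\qquad\sum_k\frac1{\nu^0_k}=\int_x^as\,\frac{(M-M(x))(M(a)-M)}{M(a)-M(x)}\le K_0. \tag{C.1}$$

The same holds, with the endpoints exchanged, for $x>a$.

As $a\to r$, the coefficients $c_{a,n}(x)$ increase and $\kappa(a,x)$ has a finite limit $\kappa(r,x)$. Hence $c_a$ converges to a solution $\varphi(x,z)$, entire in $z$, with $|\varphi|\le e^{|z|\kappa(r,x)}$. Writing $Y(x,z)=\int_x^rm\varphi$, we have:

$$\varphi_x=-zsY,\qquad Y_x=-m\varphi.$$

The function $\varphi(x,\cdot)$ has exponential type zero. Indeed, its Cauchy data at a point $x'$ have type at most $\kappa(r,x')$, which tends to zero as $x'\to r$. Solving the equation from $x'$ to $x$ only introduces factors of order $1/2$.

By (C.1), $Y(l,z)$ is finite. The function $Y(l,z)\varphi(o,z)$ is a locally uniform limit of products of factors $1+\epsilon z$ with $\epsilon\ge0$. By Laguerre's theorem (see [19, Levin (1964), chapter 8]), it equals $e^{\epsilon_0z}\prod_{k\ge1}(1+\epsilon_kz)$, with $\epsilon_k\ge0$ and $\sum\epsilon_k<\infty$. For real $\omega$, both $|Y(l,i\omega)|$ and $|\varphi(o,i\omega)|$ are at least one. Hence both are bounded by:

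$$\Pi(\omega)=\prod_{k\ge1}(1+\epsilon_k^2\omega^2)^{1/2}.$$

For $z=i\omega$, $|\varphi|$ is nonincreasing in $x$ by (A.1). So is $|Y|$, because $(|Y|^2)_x=-2m\operatorname{Re}(\varphi\bar Y)$ and $\operatorname{Re}(\varphi\bar Y)=\int_x^rm|\varphi|^2$. Consequently:

$$|Y(x,i\omega)|\le\Pi(\omega),\qquad|\varphi(x,i\omega)|\le\Pi(\omega)\Big(1+|\omega|\int_{\min(x,o)}^os\Big). \tag{C.2}$$

We choose $k_0$ such that $2\sum_{k>k_0}\epsilon_k<(t_2-t_1)/3$. For any smooth real function $\chi(t)=\int\hat\chi(\omega)e^{-i\omega t}d\omega$ supported in the middle third of the window, we put:

$$w(t,x)=\int\hat\chi(\omega)\prod_{k>k_0}\frac{\sin2\epsilon_k\omega}{2\epsilon_k\omega}\ \varphi(x,i\omega)\,e^{-i\omega t}\,d\omega.$$

Since $|\sin y/y|\le(1+y^2/3)^{-1/2}$, the infinite product times $\Pi(\omega)$ has polynomial growth. By (C.2) and the differential equation, $w$ and $\Omega$ are smooth, $\|w\|<\infty$ and $\Omega_t=w_x/s$. Since $\varphi(x,\cdot)$ has type zero, the Paley-Wiener theorem shows that $w$ vanishes outside the window. Thus $w\in\mathcal W$, and the linear map $\chi\mapsto w$ is injective.

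### C.2 The transformation

Let $w\in\mathcal W$ and $h=\Omega+Mw$. For $x<o$, we have $M(x)\int_x^os\le\int_l^osM<\infty$. Hence $|Mw|\le C\|w\|$, and both $\Omega$ and $h$ lie in $[\frac12,2]$ when $\|w\|$ is small. The drift (3.2) is then smooth, and equals $\mu+\sigma^2\partial_x\ln(h/\Omega)$.

Let $(u,J)$ be any pair of smooth functions with:

$$J_x=mu,\qquad J_t=-u_x/s. \tag{C.3}$$

These equations imply $u_t+\mathcal Au=0$. We put $v=\Omega u+wJ$. From $\Omega_x=-mw$ and $\Omega_t=w_x/s$, we get $v_x=\Omega u_x+w_xJ$, and:

$$v_t+\mathcal Av=\frac2s(uw_x-wu_x)=\frac2{s\Omega}(w_xv-wv_x).$$

The pair $(1,M)$ gives $v=h$. By dividing the two solutions, and using $2w/(s\Omega)=-\sigma^2\Omega_x/\Omega$, we see that:

$$\tilde u=\frac{\Omega u+wJ}h\quad\text{solves}\quad\tilde u_t+\tfrac12\sigma^2\tilde u_{xx}+\tilde\mu\tilde u_x=0. \tag{C.4}$$

Moreover, $h_x=Mw_x$ vanishes at a reflecting endpoint. Indeed, $M(l)=0$, and $w_x=s\Omega_t=0$ at a reflecting $r$.

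*Proof of i).* There is nothing to prove if both endpoints are reflecting. Otherwise, let $a$ be the reflecting endpoint if there is one, and $a=o$ if there is none. We take $u=e^{-t}c_a(x,1)$ and $J=u_x/s$, which satisfy (C.3).

The function $J$ is bounded by (C.1), and $u\ge\delta(1+|\int_o^xs|)$. Therefore $|wJ|\le C\|w\|u$, and $\tilde u\ge u/8$ for small $\|w\|$. Also, $\tilde u_x=0$ at a reflecting $a$. Since $u\ge e^{-1}\kappa(a,x)$ tends to infinity at the inaccessible endpoints, $\tilde u$ is a Lyapunov function. Hence the seasonal process does not reach them.

*Proof of ii).* Let $f$ be smooth, with compact support in the interior of $I$. We take $u(t,\cdot)=T_{t'-t}f$ and $J=\int_l^xmu$.

Since $\mathcal Au$ is bounded, $u_x/s$ has a limit at $l$. This limit is zero, either by the Neumann condition, or because $u$ is bounded and $s$ is not integrable at an entrance boundary. Hence (C.3) holds.

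The function $\tilde u$ is bounded, satisfies the Neumann condition at the reflecting endpoints, and equals $u$ outside the window. By (C.4) and Itô's formula, $\tilde u(t,\cdot)=Q_{t,t'}f$ for every $t\le t'$. For $t\le t_1$, this is the claim.

*Proof of iii).* The last identity shows that the law of $\tilde X_1$ given $\tilde X_t=x$ is $\pi^w_{t,x}T_{1-t}$, where $\pi^w_{t,x}$ is the signed measure:

$$\pi^w_{t,x}(dy)=\frac{\Omega(t,x)\,\delta_x(dy)+w(t,x)\,\mathbf 1_{y<x}\,m(y)\,dy}{h(t,x)}.$$

Suppose that the models associated with $w$ and $w'$ are equivalent. For $0<t<1$, with $\tau=\tau(t)$ and $x'=H_t(x)$, we then have:

$$\pi^w_{t,x}T_{1-t}=\pi^{w'}_{\tau,x'}T_{1-\tau}.$$

For each of these measures $\pi$ and every test function $f$, the map $\rho\mapsto\int T_\rho f\,d\pi$ is continuous on $[0,\infty)$ and analytic on $(0,\infty)$. This holds because the semigroup is self-adjoint in $L^2(m)$ and point evaluations are continuous on the domain of $\mathcal A$. The equality persists when the same positive amount is added to both horizons. By analytic continuation, we can therefore cancel the shorter horizon on both sides.

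If $\tau\ne t$, we obtain an equality between a measure with an atom and an absolutely continuous measure, which is impossible. Hence $\tau=t$ and $\pi^w_{t,x}=\pi^{w'}_{t,x'}$. It follows that $x'=x$, and that $w/\Omega=-m^{-1}\partial_x\ln\Omega$ is the same for both models. Since $\Omega\to1$ at $r$, we conclude that $w=w'$. ■
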